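\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\Law}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Sharp Correlation Floor of Poisson-Sampled\\ Fr\'echet Means in Hadamard Spaces}
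\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the marks of a random field lie on one geodesic, the mean-square error of their Poisson-sampled Fr\'echet mean is a two-point correlation floor plus a Poisson term. We determine what happens for arbitrary fields in a Hadamard space. The Poisson term and the thinning law persist as sharp inequalities, but the floor can stay large when all low-order correlations vanish. We find its exact worst-case size. In dimension $D$, for $1\le k\le D+1$, the barycenter of $n$ marks with variance $\sigma^2$, any $k$ of which are independent, has mean-square error at most
\[
 \Bigl(\frac{D+1-k}{kD}+\frac{C_D}{n}\Bigr)\sigma^2 .
\]
Cones over finite projective geometries show that the first coefficient is optimal for every $D$ and $k$. No smoothness, local compactness or lower curvature bound is assumed. For bounded marks with an arbitrary joint law, the inequality holds with an additional term of order $\beta_k^{2/(D+1)}$, where $\beta_k$ is the average distance of the $k$-point laws from independence. This exponent is optimal for $k=D+1$.
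\end{abstract}

\section{Introduction}

A network that averages geometric marks over a window makes two errors. It sees the field at finitely many sites, and it sees only one realization of the field. Ghatak \cite[Theorem 5.1]{ghatak} separated the two for Poisson-sampled fields with values on a single geodesic of a Hadamard space:
\begin{equation}\label{eq:source}
 \EE\bigl[d^2(\widehat b_B,b_B)\mid N_B>0\bigr]=C_B+(V_B-C_B)H(m_B).
\end{equation}
Here $V_B$ is the variance of the marks in the window $B$, and $H(m_B)$ is the expected reciprocal of the nonzero Poisson count. The \emph{correlation floor} $C_B$ is the window average of the two-point covariance. Densification does not reduce it.

The same paper poses the problem of extending \eqref{eq:source} to fields that leave the geodesic, and suggests looking for an intrinsic covariance \cite[Section 9.3]{ghatak}. The underlying question is how much the low-order correlations of a field say about the error of its barycenter. On a smooth Hadamard manifold, linearization at the population barycenter gives a two-point upper bound. In a general Hadamard space the tangent cone is not a vector space, and this argument is unavailable.

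We show that the obstruction is real and compute its size. The answer is the number
\begin{equation}\label{eq:rho}
 \rho_{D,k}:=\frac{(D+1-k)_+}{kD},
\end{equation}
where $D$ is the dimension of the space and $k$ is the order up to which correlations vanish. For $k\le D+1$ it is the variance factor of an average of $k$ draws without replacement from $D+1$ items.

\paragraph{Relation to existing theory.}
Barycenters in Hadamard spaces are treated systematically in \cite{sturm}. For independent samples, dimension-free $1/n$ risk bounds appear in \cite{lgprs,escande,brunelserres,schoetz}. Boukhateb, Brunel and Stromme \cite[Theorem 5.1]{bbs} obtained the optimal bound $\sigma^2/n$ in every Hadamard space by a tangent-cone argument.

The closest work on dependent data is that of Rico and Sch\"otz \cite{rico}. Their dimension-free bounds use couplings of the entire sample. Their local-dependence result, for instance, requires each observation to be independent of the whole family outside its neighborhood. Our bounds use only the laws of $k$ marks at a time, as \eqref{eq:source} does with $k=2$. Our examples show that dimension must then enter.

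Several ingredients have earlier sources. Repeated passage to tangent cones follows the limit logarithms of Barden and Le \cite{bardenle} and the tangential collapse of Mattingly, Miller and Tran \cite{mmt}. The difficult case is a barycenter that is sticky in the sense of \cite{hotz}. Izeki and Nayatani \cite{in} used cones over finite projective planes as an obstruction to linearizing barycenters. Resampling one coordinate is a standard stability device \cite{escande,rico}, and the polynomial construction of $k$-wise independent variables is due to Joffe \cite{joffe}. The new step is to condition on one observed mark and give it just enough extra weight to release the sticky barycenter. This trades one order of independence for one dimension, with no loss in the leading constant.

The contributions are the following.
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.6em]
\item For marks with any joint law in a Hadamard space of dimension at most $D$, we bound the risk by the floor $\rho_{D,k}\sigma^2$, a term of order $\sigma^2/n$, and a term measuring $k$-point dependence (Theorem~\ref{thm:main}).
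\item We show that $\rho_{D,k}$ is optimal for all $D$ and $k$. For $k=D+1$, the other two terms have optimal order as well (Section~\ref{sec:lower}). Already in dimension two, arbitrarily many pairwise independent marks can leave a quarter of the variance in their barycenter.
\item We extend \eqref{eq:source} and the thinning law of \cite{ghatak} to arbitrary fields, as inequalities that are equalities on a geodesic (Theorems~\ref{thm:field} and \ref{thm:thin}). The resulting floor obeys the bound in C1.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model and states the main theorem. Section~\ref{sec:split} contains the geometry and Section~\ref{sec:upper} the proof. Section~\ref{sec:lower} constructs the extremal marks. Sections~\ref{sec:fields} and \ref{sec:gauss} treat Poisson-sampled fields and Gaussian marks, and Section~\ref{sec:disc} discusses limitations.

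\section{Hadamard barycenters and the dependent-mark model}\label{sec:model}

\subsection{Cones and dimension}

Let $\Sigma$ be a complete CAT(1) space, possibly disconnected or empty, with its metric $\angle$ truncated at $\pi$. The cone $\Cone(\Sigma)$ consists of an apex $0$ and the vectors $ty$ with $t>0$ and $y\in\Sigma$. We write
\[
 |ty|=t,\qquad \ip{ty}{t'y'}=tt'\cos\angle(y,y'),\qquad
 d^2(u,v)=|u|^2+|v|^2-2\ip uv .
\]
We use the following facts from \cite[Chapters II.1 and II.3]{bh}. The cone $\Cone(\Sigma)$ is a Hadamard space. The completed space of directions $\Sigma_pX$ at a point of a CAT(0) or CAT(1) space $X$ is CAT(1). Angles in $X$ are at most the corresponding comparison angles. Finally, along a unit-speed geodesic leaving $p$, the distance to $q\ne p$ has initial derivative $-\cos\alpha$, where $\alpha$ is the angle with the geodesic $[p,q]$. In the CAT(1) case this first variation formula requires $d(p,q)<\pi$.

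Dimension means Kleiner's geometric dimension, which equals the supremum of the topological dimensions of compact subsets \cite{kleiner}. Only its two defining properties are needed. If $\dim X\le D$, then each $\Sigma_pX$ is empty or has dimension at most $D-1$. A space of dimension zero is discrete, so if it is CAT(1), its distinct points are at angle $\pi$.

\subsection{The slope at the population barycenter}

Let $(\M,d)$ be a separable Hadamard space. A probability measure $M$ with finite second moment has a unique barycenter $b(M)$, and \cite{sturm}
\begin{equation}\label{eq:varineq}
 \int\bigl[d^2(p,q)-d^2(p,b(M))\bigr]M(\mathrm dp)\ge d^2(q,b(M)),\qquad q\in\M.
\end{equation}
Fix a population law $Q$ with finite second moment, and put $b=b(Q)$. The logarithm $\Log_b:\M\to\Cone(\Sigma_b\M)$ is 1-Lipschitz, and $|\Log_bp|=d(p,b)$. Define the \emph{slope} of $M$ at $b$ by
\begin{equation}\label{eq:slope}
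 \Delta(M):=\sup_{|u|\le1}\int\ip{\Log_bp}{u}\,M(\mathrm dp).
\end{equation}
It is nonnegative and convex in $M$. For a unit vector $u$, the triangle inequality for angles shows that $v\mapsto|v|(\cos\angle(v,u),\sin\angle(v,u))\in\R^2$ is 1-Lipschitz. Hence $\Delta$ is 1-Lipschitz for the Wasserstein distance $W_1$.

\begin{lemma}[The slope controls the error]\label{lem:slope}
We have $\Delta(Q)=0$ and $d(b(M),b)\le\Delta(M)$.
\end{lemma}

\begin{proof}
Minimality of $b$, first variation and dominated convergence give $\int\ip{\Log_bp}{u}\dd Q\le0$ for every geodesic direction $u$. Such directions are dense, so $\Delta(Q)=0$. For $q=b(M)$, inequality \eqref{eq:varineq} and the Lipschitz property of $\Log_b$ give
\[
 d^2(q,b)\le\int\bigl[d^2(p,b)-d^2(p,q)\bigr]\dd M
 \le2\int\ip{\Log_bp}{\Log_bq}\dd M-d^2(q,b).
\]
The last integral is at most $\Delta(M)\,d(q,b)$.
\end{proof}

\subsection{Dependent marks and the main theorem}

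Let $P_1,\dots,P_n$ be $\M$-valued with an arbitrary joint law and marginals $Q_i$ of finite second moment. Set
\[
 Q=\frac1n\sum_iQ_i,\qquad M_n=\frac1n\sum_i\delta_{P_i},\qquad
 \widehat b_n=b(M_n),\qquad \sigma^2=\int d^2(p,b)\,Q(\mathrm dp).
\]
Let $R\in[0,\infty]$ be the $Q$-essential supremum of $d(\cdot,b)$. For $k\le n$, the \emph{$k$-point defect} is
\begin{equation}\label{eq:beta}
 \beta_k:=\binom nk^{-1}\sum_{|I|=k}\tv{\Law\bigl((P_i)_{i\in I}\bigr)-Q_I},
 \qquad Q_I:=\bigotimes_{i\in I}Q_i,
\end{equation}
with total variation normalized to lie in $[0,1]$. Marginalization shows that $\beta_k$ is nondecreasing in $k$. It vanishes exactly when the marks are $k$-wise independent.

\begin{theorem}[Sharp correlation floor]\label{thm:main}
For each integer $D\ge1$ there is a constant $C_D$ with the following property. If $\dim\M\le D$ and $1\le k\le\min\{n,D+1\}$, then
\begin{equation}\label{eq:main}
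 \EE\, d^2(\widehat b_n,b)\le\EE\,\Delta(M_n)^2
 \le\frac{D+1-k}{kD}\,\sigma^2+C_D\Bigl(\frac{\sigma^2}{n}+R^2\beta_k^{2/(D+1)}\Bigr).
\end{equation}
When $\beta_k=0$ the last term is absent, even if $R=\infty$.
\end{theorem}

\section{Splitting a tangent cone}\label{sec:split}

A \emph{potential} on $\Cone(\Sigma)$ is a finite sum $f=\sum_ia_i\ip{v_i}{\cdot}$ with $a_i\ge0$. Put
\[
 \|f\|:=\sup_{|u|\le1}f(u).
\]
This quantity is nonnegative, monotone and convex in $f$. It vanishes exactly when $f\le0$.

If $a=\sum_ia_i>0$, then $|u|^2-2f(u)$ differs by a constant from $\sum_i(a_i/a)d^2(av_i,u)$. It therefore has a unique minimizer, which we denote by $\nabla f$. We set $\nabla f=0$ when $a=0$. Minimizing along rays gives
\[
 |\nabla f|=\|f\|,\qquad f(\nabla f)=\|f\|^2 .
\]

Fix $z\in\Sigma$. For $v\in\Cone(\Sigma)$, let $v^z\in\Cone(\Sigma_z\Sigma)$ have length $|v|\sin\angle(v,z)$ and point along the geodesic of $\Sigma$ from $z$ to the direction of $v$. If that length is zero, $v^z$ is the apex. Thus
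\begin{equation}\label{eq:pyth}
 |v|^2=\ip vz^2+|v^z|^2 .
\end{equation}
For a potential $f$ as above, let $f^z=\sum_ia_i\ip{v_i^z}{\cdot}$.

\begin{lemma}[Splitting off one coordinate]\label{lem:split}
Let $f$ be a potential and suppose $\Sigma\ne\emptyset$.
\begin{enumerate}[label=(\roman*)]
\item For every $z\in\Sigma$, $\ \|f\|^2\le f(z)^2+\|f^z\|^2$.
\item For every $\tau>0$ there is $z\in\Sigma$ with $f(z)\ge\sup_\Sigma f-\tau$ and $\|f^z\|\le\tau$. If $z$ maximizes $f$ on $\Sigma$, then $f^z\le0$.
\item For every vector $v$, $\ \|f+\ip v\cdot\|^2\le\|f\|^2+2\ip v{\nabla f}+|v|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first show that
\begin{equation}\label{eq:cos}
 \ip vu\le\ip vz\ip uz+\ip{v^z}{u^z}.
\end{equation}
We may take $u,v\in\Sigma$. Let $\alpha=\angle(v,z)$, $\alpha'=\angle(u,z)$ and $\gamma=\angle(u,v)$. If $\alpha$ or $\alpha'$ is $0$ or $\pi$, then \eqref{eq:cos} follows from the triangle inequality. Otherwise, if $\alpha+\alpha'+\gamma<2\pi$, it follows from angle comparison and the spherical law of cosines. In the remaining case $0<2\pi-\alpha-\alpha'\le\gamma\le\pi$. Then $\cos\gamma\le\cos(\alpha+\alpha')$, which is at most the right side of \eqref{eq:cos}.

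Summing \eqref{eq:cos} gives $f(u)\le f(z)\ip uz+\|f^z\||u^z|$. Now use Cauchy--Schwarz and \eqref{eq:pyth}.

(ii) The function $f$ is bounded and continuous on the complete space $\Sigma$. Ekeland's variational principle \cite{ekeland} gives $z$ with $f(z)\ge\sup_\Sigma f-\tau$ and $f(y)\le f(z)+\tau\angle(y,z)$ for all $y\in\Sigma$.

Along a unit-speed geodesic of $\Sigma$ leaving $z$ in direction $e$, the function $\ip v\cdot$ has initial derivative $\ip{v^z}e$. This is first variation when $0<\angle(v,z)<\pi$. When the angle is $0$ or $\pi$, its cosine changes only to second order, and both sides vanish. Hence $f^z(e)\le\tau$ on a dense set of directions, and $\|f^z\|\le\tau$. At a maximizer the same argument applies with $\tau=0$.

(iii) This is clear if $f\le0$. Otherwise let $z$ be the direction of $\nabla f$, so that $f^z\le0$. By (i), the left side is at most $(\|f\|+\ip vz)^2+|v^z|^2$. By \eqref{eq:pyth}, this equals the right side.
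\end{proof}

\section{The upper bound}\label{sec:upper}

\subsection{A class of problems closed under conditioning}

Fix a finite set $\Omega$ and reference laws $Q_1,\dots,Q_n$ on it, with average $Q$. Let $(\omega_1,\dots,\omega_n)$ have any law on $\Omega^n$, and let $M$ be its empirical measure. Define $\beta_k$ by \eqref{eq:beta}, with $\omega_i$ in place of $P_i$. Because we shall condition, we no longer require $\omega_i$ to have law $Q_i$.

If $\chi$ takes values in an interval of length $L$, and $\phi$ takes values in the unit ball of a Hilbert space, then
\begin{align}
 \Bigl|\EE\int\chi\dd(M-Q)\Bigr|&\le L\beta_1,\label{eq:first}\\
 \EE\Bigl|\int\phi\dd(M-Q)\Bigr|^2&\le\frac{\Var_Q\phi}{n}+8\beta_2\qquad(n\ge2).\label{eq:second}
\end{align}
The first bound is immediate. For the second, center $\phi(\omega_i)$ at $\int\phi\dd Q_i$ and expand the square. Each inner product lies in $[-4,4]$ and involves at most two coordinates. Replacing the joint law by $\bigotimes_iQ_i$ therefore costs at most $8\beta_2$. Under that law the expectation is $n^{-2}\sum_i\Var_{Q_i}\phi\le n^{-1}\Var_Q\phi$.

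A \emph{configuration of dimension at most $D$} consists of:
\begin{itemize}
\item a cone $\Cone(\Sigma)$, with $\Sigma$ empty or of dimension at most $D-1$;
\item vectors $v_\omega\in\Cone(\Sigma)$, $\omega\in\Omega$, with $|v_\omega|\le1$;
\item a deterministic potential $g$, called the \emph{offset}.
\end{itemize}
For such a configuration write
\[
 f_M=g+\int\ip{v_\omega}\cdot\dd M,\qquad h=\int\ip{v_\omega}\cdot\dd Q,\qquad
 f_Q=g+h,\qquad \sigma^2=\int|v_\omega|^2\dd Q .
\]
Its \emph{margin} is $\mu=\sup_\Sigma f_Q$. A negative margin expresses stickiness: small changes of $Q$ leave $\nabla f_Q$ at the apex.

\begin{proposition}[Cone estimate]\label{prop:cone}
Let $0<\delta\le1$ and $1\le k\le n$. Every configuration of dimension at most $D$ with $\|f_Q\|\le\delta$ satisfies
\begin{equation}\label{eq:cone}
 \EE\|f_M\|^2\le\rho_{D,k}\sigma^2+C\,\Err_D(\beta_k),\qquad
 \Err_D(\beta):=\frac{\sigma^2}n+\delta^2+\delta^{1-D}\beta,
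\end{equation}
where $C$ depends only on $D$.
\end{proposition}

The proof is an induction on $D$ with two moves. When the margin is near zero, we split off a fixed direction, passing from $(D,k)$ to $(D-1,k)$. When it is strongly negative, we use one observation to raise it and then split, passing to $(D-1,k-1)$. The two moves correspond to the identities
\begin{align}
 \frac1{D^2}+\Bigl(1-\frac1{D^2}\Bigr)\rho_{D-1,k}&=\rho_{D,k}
 &&(2\le k\le D),\label{eq:id1}\\
 \Bigl(\frac1{k-1}-\frac1D\Bigr)^2+\Bigl(1-\frac1{D^2}\Bigr)\rho_{D-1,k-1}
 &=\Bigl(\frac k{k-1}\Bigr)^2\rho_{D,k}
 &&(2\le k\le D+1),\label{eq:id2}
\end{align}
which follow from \eqref{eq:rho} for $D\ge2$.

\subsection{Proof of the cone estimate}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Constants $C$ depend only on $D$ and may change from line to line. We may assume $\Sigma\neq\emptyset$. By monotonicity of $\beta_k$, it suffices to treat $k\le D+1$.

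\medskip\noindent\emph{Step 0: initial cases.}
Let $k=1$, so that $\rho_{D,1}=1$. By Lemma~\ref{lem:split}(iii),
\[
 \int\|g+\ip{v_\omega}\cdot\|^2\dd Q\le\|g\|^2+2h(\nabla g)+\sigma^2
 =2f_Q(\nabla g)-|\nabla g|^2+\sigma^2\le\delta^2+\sigma^2 .
\]
The integrand is at most $9$, since $g=f_Q-h$. Convexity and \eqref{eq:first} give $\EE\|f_M\|^2\le\sigma^2+\delta^2+9\beta_1$.

Let $D=1$ and $k=2$. Distinct directions are then at angle $\pi$. Let $\phi(\omega)\in\ell^2(\Sigma)$ be $|v_\omega|$ times the basis vector indexed by the direction of $v_\omega$, or zero if $v_\omega=0$. Then $\ip{v_\omega}z=2\phi(\omega)_z-|v_\omega|$ for $z\in\Sigma$. Consequently
\[
 \|f_M\|\le\delta+2\Bigl|\int\phi\dd(M-Q)\Bigr|+\Bigl|\int|v_\omega|\dd(M-Q)\Bigr|,
\]
and \eqref{eq:second} applies.

From now on $D\ge2$, $2\le k\le D+1$, and the proposition is known in dimension $D-1$ for all orders.

\medskip\noindent\emph{Step 1: lowering the dimension.}
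Consider any configuration of dimension at most $D$ with $|\mu|\le1$, and any $\varepsilon\ge0$ such that $|h|\ge\varepsilon$ on $\Sigma$. In this step we do not assume $\|f_Q\|\le\delta$. We claim that, for $1\le j\le n$,
\begin{equation}\label{eq:drop}
 \EE\|f_M\|^2\le\mu^2+\rho_{D-1,j}(\sigma^2-\varepsilon^2)+C\,\Err_{D-1}(\beta_j).
\end{equation}
Choose $z$ by applying Lemma~\ref{lem:split}(ii) to $f_Q$ with $\tau=\delta^2$. Put $\phi(\omega)=\ip{v_\omega}z$ and $\xi=\int\phi\dd(M-Q)$. Then
\begin{equation}\label{eq:pointwise}
 \|f_M\|^2\le(f_Q(z)+\xi)^2+\|f_M^z\|^2,\qquad |f_Q(z)-\mu|\le\delta^2 .
\end{equation}
The vectors $v_\omega^z$ and the offset $g^z$ form a configuration of dimension at most $D-1$, with $\|f^z_Q\|\le\delta$. By \eqref{eq:pyth}, its second moment is $\sigma^2-h(z)^2-\Var_Q\phi$. The induction hypothesis gives
\begin{equation}\label{eq:transverse}
 \EE\|f_M^z\|^2\le\rho_{D-1,j}\bigl(\sigma^2-\varepsilon^2-\Var_Q\phi\bigr)+C\,\Err_{D-1}(\beta_j).
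\end{equation}
By \eqref{eq:first}, $\EE(f_Q(z)+\xi)^2\le\mu^2+3\delta^2+8\beta_1+\EE\xi^2$. If $j\ge2$, then $\EE\xi^2\le\sigma^2/n+8\beta_j$ by \eqref{eq:second}. If $j=1$, Jensen's inequality and \eqref{eq:first} give $\EE\xi^2\le\Var_Q\phi+4\beta_1$. This variance cancels the one in \eqref{eq:transverse}, because $\rho_{D-1,1}=1$. In both cases \eqref{eq:drop} follows.

\medskip\noindent\emph{Step 2: removing the offset.}
Return to a configuration with $\|f_Q\|\le\delta$. If $\mu\ge0$, then $\mu\le\delta$. In that case \eqref{eq:drop} with $j=k$ and $\varepsilon=0$ proves \eqref{eq:cone}, since $\rho_{D-1,k}\le\rho_{D,k}$.

Suppose $\mu<0$. Replacing $g$ by $tg$, with $t\ge0$, leaves $\sigma$ unchanged and gives a margin $\mu(t)$ that is continuous in $t$. Take $t_0=0$ if $\mu(0)<0$, and otherwise take $t_0\in[0,1)$ with $\mu(t_0)=0$.

If $g\le0$, replacing $g$ by $t_0g$ can only increase $f_M$. If $g$ is positive somewhere, then $\mu(t)\to\infty$, so $\mu(t_1)=0$ for some $t_1>1$. Then $f_M$ is a deterministic convex combination of the potentials obtained with offsets $t_0g$ and $t_1g$.

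Margin zero has been dealt with. By monotonicity and convexity of $\|\cdot\|^2$, it remains to treat
\[
 g=0,\qquad \mu=\sup_\Sigma h=-\varepsilon<0 .
\]
Note that $\varepsilon\le\sigma\le1$.

\medskip\noindent\emph{Step 3: small margins and large deviations.}
If $\varepsilon\le\delta$, then \eqref{eq:drop} with $j=k$ proves the proposition. It also does so if $k\le D$ and $\varepsilon\le\sigma/D$, by \eqref{eq:id1} and $\rho_{D-1,k}\le1$. We may therefore assume
\begin{equation}\label{eq:sticky}
 \varepsilon>\delta,\qquad\text{and}\qquad \varepsilon>\sigma/D\ \text{ if }k\le D .
\end{equation}
Write $\Err=\Err_D(\beta_k)$, $Y=\|f_M\|$ and $Y_*=Y\mathbf 1\{Y\le2D\varepsilon\}$. We claim that
\begin{equation}\label{eq:trunc}
 \EE Y^2\le\EE Y_*^2+C\Err .
\end{equation}
If $k\le D$, then $Y\le\sigma+|\zeta|$ with $\zeta=\int|v_\omega|\dd(M-Q)$. On $\{Y>2D\varepsilon\}$ we have $Y>2\sigma$, hence $Y\le2|\zeta|$, and \eqref{eq:second} applies.

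If $k=D+1$, then \eqref{eq:pointwise} gives $Y\le2\varepsilon+|\xi|+\|f_M^z\|$. On $\{Y>2D\varepsilon\}$ we get $Y\le2|\xi|+2\|f_M^z\|$. Now apply \eqref{eq:second} and \eqref{eq:transverse}, with $\rho_{D-1,k}=0$.

\medskip\noindent\emph{Step 4: releasing the barycenter with one mark.}
Define
\[
 \eta=\sigma\Bigl(\frac1{k-1}-\frac1D\Bigr)\in[0,1],\qquad
 w(\omega)=\sup_{u\in\Sigma}\frac{\ip{v_\omega}u_+}{\eta-h(u)} .
\]
Then
\begin{equation}\label{eq:wbound}
 0\le w(\omega)\le\frac{|v_\omega|}{\eta+\varepsilon}\le\frac1\delta .
\end{equation}
If $w(\omega)>0$, the configuration with the same vectors and the offset $\ip{v_\omega}\cdot/w(\omega)$ has margin exactly $\eta$. Indeed, on $\Sigma$,
\[
 h+\frac{\ip{v_\omega}\cdot}{w(\omega)}-\eta
 =(\eta-h)\Bigl(\frac{\ip{v_\omega}\cdot}{w(\omega)(\eta-h)}-1\Bigr),
\]
where the first factor is positive and bounded and the second has supremum zero.

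Let $M^{(i)}$ be the empirical measure after $\omega_i$ is replaced by an independent draw $\omega_i'\sim Q_i$. Put $w_i=w(\omega_i)$ and
\[
 Y_i=\bigl\|f_{M^{(i)}}+\ip{v_{\omega_i}}\cdot/w_i\bigr\|,
\]
with $Y_i=0$ if $w_i=0$. Let $\beta^{(i)}$ be the $(k-1)$-point defect of the resampled sequence conditionally on $\omega_i$, relative to the same reference laws.

The fresh coordinate is independent and has its reference law. So the term of $\beta^{(i)}$ indexed by a set $J$ has expectation
\[
 \EE\tv{\Law(\omega_{J\setminus i}\mid\omega_i)-Q_{J\setminus i}}
 =\tv{\Law(\omega_{J\cup i})-\Law(\omega_i)\otimes Q_{J\setminus i}}
 \le2\tv{\Law(\omega_{J\cup i})-Q_{J\cup i}} .
\]
For uniform $i$ and $J$, the set $J\cup\{i\}$ is uniform given its size, which is at most $k$. Hence $n^{-1}\sum_i\EE\beta^{(i)}\le2\beta_k$.

Conditionally on $\omega_i$, the new offset is deterministic, so \eqref{eq:drop} applies with $j=k-1$ and margin $\eta$. It gives
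\[
 \EE[Y_i^2\mid\omega_i]\le c+C\,\Err_{D-1}(\beta^{(i)}),\qquad
 c:=\Bigl(\frac k{k-1}\Bigr)^2\rho_{D,k}\sigma^2\le4 .
\]
For $k\le D$ we used \eqref{eq:sticky} and \eqref{eq:id2}. For $k=D+1$ we used $\eta=\rho_{D-1,k-1}=0$.

Let $W=\int w\dd M$ and $\overline W=\int w\dd Q$. By \eqref{eq:first} and \eqref{eq:wbound}, $\EE W\le\overline W+\beta_k/\delta$. Bounding $w_i$ by $1/\delta$ in the terms that contain $\beta^{(i)}$, we obtain
\begin{equation}\label{eq:A}
 \EE\,\frac1n\sum_iw_iY_i^2\le\overline Wc+C(1+\overline W)\Err .
\end{equation}

On the unit ball of the cone,
\[
 w_if_M+\ip{v_{\omega_i}}\cdot\le w_iY_i+\frac{w_i}n\bigl(|v_{\omega_i}|+|v_{\omega_i'}|\bigr).
\]
This includes the case $w_i=0$, in which $\ip{v_{\omega_i}}\cdot\le0$. Since $g=0$, the average over $i$ of the left side is $(1+W)f_M$. Thus
\begin{equation}\label{eq:key}
 (1+W)Y\le\frac1n\sum_iw_iY_i+Z,\qquad
 Z:=\frac1{n^2}\sum_iw_i\bigl(|v_{\omega_i}|+|v_{\omega_i'}|\bigr).
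\end{equation}
From $\varepsilon w_i\le|v_{\omega_i}|$ and \eqref{eq:first} we get $\varepsilon\,\EE Z\le2(\sigma^2+\beta_1)/n\le2\Err$.

Let $a\in[1,2]$. Multiply \eqref{eq:key} by $2Y_*$, and use $YY_*=Y_*^2$, $Y_*\le2D\varepsilon$ and $2Y_*Y_i\le aY_*^2+Y_i^2/a$. Taking expectations and applying \eqref{eq:A} gives
\begin{equation}\label{eq:master}
 \bigl(2+(2-a)\overline W\bigr)\EE Y_*^2
 \le\frac{\overline Wc}{a}+C(1+\overline W)\Err+(2-a)\,\EE\bigl[|W-\overline W|Y_*^2\bigr].
\end{equation}

\medskip\noindent\emph{Step 5: the case $k=D+1$.}
Here $c=0$. Take $a=1$. Since $Y_*\le2D\varepsilon$,
\[
 |W-\overline W|Y_*^2\le Y_*^2+D^2\varepsilon^2(W-\overline W)^2 .
\]
By \eqref{eq:second} with $\phi=\varepsilon w$, we have $\varepsilon^2\EE(W-\overline W)^2\le\sigma^2/n+8\beta_k$. So \eqref{eq:master} gives $(1+\overline W)\EE Y_*^2\le C(1+\overline W)\Err$. Together with \eqref{eq:trunc}, this proves \eqref{eq:cone}.

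\medskip\noindent\emph{Step 6: the case $k\le D$.}
By \eqref{eq:sticky} and \eqref{eq:wbound}, $w(\omega)\le(k-1)|v_\omega|/\sigma$. Hence $\int w^2\dd Q\le(k-1)^2$, and
\[
 \kappa:=k-1-\overline W\ge0,\qquad \Var_Qw\le2(k-1)\kappa .
\]
Use $Y_*\le2D\sigma$ and apply \eqref{eq:second} to $\phi=\sigma w/(k-1)$. This gives
\begin{equation}\label{eq:fluct}
 \EE\bigl[|W-\overline W|Y_*^2\bigr]\le C\sigma^2\sqrt{\kappa/n}+C\sqrt{\beta_k}.
\end{equation}
Take $a=k/(k-1)$. If $k=2$, the term \eqref{eq:fluct} has coefficient zero in \eqref{eq:master}. If $k\ge3$, then $D\ge3$, so $\sqrt{\beta_k}\le\delta^2+\delta^{-2}\beta_k\le\Err$.

Finally, $c/a=a\rho_{D,k}\sigma^2$ and $2+(2-a)\overline W-a\overline W=2\kappa/(k-1)$. Therefore \eqref{eq:master} yields
\[
 \bigl(2+(2-a)\overline W\bigr)\bigl(\EE Y_*^2-\rho_{D,k}\sigma^2\bigr)
 \le\sigma^2\Bigl(C\sqrt{\frac\kappa n}-\frac{2\rho_{D,k}}{k-1}\,\kappa\Bigr)+C\Err .
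\]
Since $\rho_{D,k}\ge D^{-2}$, the parenthesis on the right is at most $C/n$ for every $\kappa\ge0$. With \eqref{eq:trunc}, this completes the induction.
\end{proof}

\subsection{Passage to general marks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Lemma~\ref{lem:slope}. For the second we may assume $R>0$, and also $R<\infty$ unless $\beta_k=0$.

Let $\tau>0$. By separability there is a finitely valued Borel map $T$, with values within distance $R$ of $b$, such that $\int d^2(Tp,p)\dd Q\le\tau^2$. Replace $P_i$ by $\omega_i=TP_i$ and keep the base point $b$. This does not increase $\beta_k$. It changes $\sigma$ and the $L^2$ norm of $\Delta(M_n)$ by at most $\tau$. The new average law has slope at most $\tau$.

Apply Proposition~\ref{prop:cone} with $g=0$ and $v_\omega=\Log_b(\omega)/R'$, choosing $R'$ and $\delta$ as follows. If $\beta_k>0$, take $R'=R$ and $\delta=\beta_k^{1/(D+1)}$, which is admissible once $\tau\le R\delta$. Then $\delta^2+\delta^{1-D}\beta_k=2\beta_k^{2/(D+1)}$. If $\beta_k=0$, take any $R'\ge\tau$ that bounds the finitely many distances $d(\omega,b)$, and $\delta=\tau/R'$. In both cases, multiply \eqref{eq:cone} by $R'^2$ and let $\tau\to0$.
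\end{proof}

\section{Extremal marks from finite projective geometry}\label{sec:lower}

Let $N=D+1$ and let $q$ be a prime power. The flags of proper nonzero subspaces of $\F_q^N$ form a finite spherical building of dimension $D-1$. It is CAT(1), its apartments are isometrically embedded spheres, and any two flags lie in a common apartment; see \cite{ab} and \cite[Appendix to Chapter II.10]{bh}. Its cone $\M_{D,q}$ is a Hadamard space of dimension $D$.

Each apartment comes from a basis $(e_i)$ of $\F_q^N$. Its cone is the hyperplane of $\R^N$ with coordinate sum zero, in which $U=\operatorname{span}\{e_i:i\in I\}$ is represented by
\[
 [U]=\mathbf 1_I-\frac{|I|}N\mathbf 1 .
\]
Computing in a common apartment gives
\begin{equation}\label{eq:building}
 \ip{[U]}{[U']}=\dim(U\cap U')-\frac{\dim U\,\dim U'}N .
\end{equation}
We represent the zero subspace by the apex. Let $Q$ be the law of $[\F_qX]$ for $X$ uniform in $\F_q^N$.

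\begin{theorem}[Attainment of the floor]\label{thm:lower}
Let $1\le k\le D$ and $k\le n\le q$. The law $Q$ has its barycenter $b$ at the apex, and $\sigma^2\le R^2=D/(D+1)$. There are $k$-wise independent marks $P_1,\dots,P_n$ with law $Q$ such that, with probability at least $1-2q^{-2}$, every probability measure $M$ on $\{P_1,\dots,P_n\}$ satisfies
\[
 d^2(b(M),b)\ge\rho_{D,k}R^2 .
\]
\end{theorem}

\begin{proof}
In a cone, the barycenter of a finitely supported $M$ is $\nabla f_M$, where $f_M=\int\ip v\cdot\,M(\mathrm dv)$. For a subspace $U$ of dimension $j$, \eqref{eq:building} gives
\[
 f_Q([U])=q^{-N}\Bigl[(q^j-1)-\frac jN(q^N-1)\Bigr]\le0,
\]
by convexity of $j\mapsto q^j$. A line and a complete flag lie in a common apartment, so $f_Q$ is linear on the cone over each complete flag. That cone is generated by vectors $[U]$. Hence $f_Q\le0$, and $b$ is the apex. Every line $L$ has $|[L]|^2=1-1/N$, which gives the value of $R$.

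Choose distinct $t_1,\dots,t_n\in\F_q$ and independent uniform vectors $Z_0,\dots,Z_{k-1}\in\F_q^N$. Set
\[
 X_i=\sum_{j=0}^{k-1}t_i^jZ_j,\qquad P_i=[\F_qX_i].
\]
Vandermonde matrices are invertible, so any $k$ of the $X_i$ are independent and uniform.

The $Z_j$ are linearly independent except with probability at most $\sum_{j<k}q^{j-N}\le2q^{-2}$. When they are, each $X_i$ is a nonzero element of their $k$-dimensional span $U$. Then $\ip{P_i}{[U]}=1-k/N$ for all $i$, while $|[U]|^2=k(1-k/N)$. Therefore
\[
 d^2(b(M),b)=\|f_M\|^2\ge\frac{1-k/N}{k}=\rho_{D,k}\Bigl(1-\frac1N\Bigr).\qedhere
\]
\end{proof}

Let $\mathcal R(D,k,n)$ be the supremum of $\EE d^2(\widehat b_n,b)/\sigma^2$ over separable Hadamard spaces of dimension at most $D$ and $k$-wise independent marks with $0<\sigma<\infty$.

\begin{corollary}[Worst-case risk]\label{cor:risk}
For all $D\ge1$ and $1\le k\le n$,
\[
 \max\Bigl\{\rho_{D,k},\frac1n\Bigr\}\le\mathcal R(D,k,n)\le\rho_{D,k}+\frac{C_D}n .
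\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}, applied with $\min\{k,D+1\}$. Independent real marks give the lower bound $1/n$. Letting $q\to\infty$ in Theorem~\ref{thm:lower} gives the lower bound $\rho_{D,k}$.
\end{proof}

\begin{corollary}[Optimal dependence exponent]
For $k=D+1$, the exponent $2/(D+1)$ in \eqref{eq:main} cannot be increased.
\end{corollary}

\begin{proof}
Take the $D$-wise independent marks of Theorem~\ref{thm:lower}. Independently keep each one with probability $t\in(0,1)$, and otherwise move it to the apex. Neither $b$ nor $R$ changes. Given the retention pattern, any $D+1$ marks are independent unless all of them are kept. Hence $\beta_{D+1}\le t^{D+1}$.

If $K$ marks are kept, testing against $[U]$ as above gives $d^2(\widehat b_n,b)\ge(K/n)^2R^2/D^2$. This holds on an event of probability at least $1/2$ that is independent of $K$. The risk is thus at least $t^2R^2/(2D^2)$. Let $n\to\infty$ with $q\ge n$, and then let $t\to0$.
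\end{proof}

\section{Spatially correlated fields and Poisson thinning}\label{sec:fields}

\subsection{The correlation decomposition}

We use the window model of \cite{ghatak}. Let $B\subset\R^s$ be a bounded Borel set, sampled by a Poisson process with diffuse intensity measure $\Lambda$. Suppose $0<m_B=\Lambda(B)<\infty$, let $N_B$ be the count in $B$, and put
\[
 \nu_B=\Lambda|_B/m_B,\qquad H(m_B)=\EE[1/N_B\mid N_B>0].
\]
Let $(P_x)_{x\in B}$ be any jointly measurable $\M$-valued field independent of the process. Its occupation measure and its window law are
\[
 M_B=\int_B\delta_{P_x}\,\nu_B(\mathrm dx),\qquad Q_B=\EE M_B .
\]
Assume that $Q_B$ has finite second moment. Write $b_B$, $V_B$ and $R_B$ for the quantities $b$, $\sigma^2$ and $R$ attached to $Q_B$, and $\widehat b_B$ for the barycenter of the sampled marks. Taking the slope at $b_B$, define
\[
 \Gamma_B:=\EE\,\Delta(M_B)^2,\qquad
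 \beta_k(B):=\tv{\int_{B^k}\Law(P_{x_1},\dots,P_{x_k})\dd\nu_B^{\otimes k}-Q_B^{\otimes k}} .
\]
The defect $\beta_k(B)$ is at most the window average of $\tv{\Law(P_{x_1},\dots,P_{x_k})-\bigotimes_i\Law(P_{x_i})}$. For marks on a geodesic, $\Delta$ is the absolute value of the mean arclength coordinate centered at $b_B$. In that case $\Gamma_B=C_B$.

We first treat independent sampling from a law whose barycenter need not be the base point. The centered case gives the bound of \cite[Theorem 5.1]{bbs} in nonpositive curvature.

\begin{lemma}[Independent sampling]\label{lem:iid}
Let $M_n$ be the empirical measure of $n$ independent draws from a law $M$ with finite second moment. Then
\[
 \EE\Delta(M_n)^2\le\Delta(M)^2+\frac1n\Bigl(\int d^2(p,b)\dd M-\Delta(M)^2\Bigr).
\]
\end{lemma}

\begin{proof}
By approximation we may take $M$ finitely supported. Let $v_i$ be the logarithms of the draws, and let $h=\EE\ip{v_1}\cdot$.

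Suppose $h\le0$, and add the terms $\ip{v_i}\cdot$ one at a time. The cross term in Lemma~\ref{lem:split}(iii) has nonpositive conditional mean. Hence $\EE\|\sum_i\ip{v_i}\cdot\|^2\le n\EE|v_1|^2$, as required.

Otherwise let $z$ be the direction of $\nabla h$, so that $h(z)=\Delta(M)$ and $h^z\le0$. Lemma~\ref{lem:split}(i) and the first case, applied to the $v_i^z$, give
\[
 \EE\Delta(M_n)^2\le h(z)^2+\frac{\EE\ip{v_1}z^2-h(z)^2}n+\frac{\EE|v_1^z|^2}n .
\]
Now use \eqref{eq:pyth}.
\end{proof}

\begin{theorem}[Correlation decomposition for arbitrary fields]\label{thm:field}
In every separable Hadamard space,
\begin{equation}\label{eq:decomp}
 \EE\bigl[d^2(\widehat b_B,b_B)\mid N_B>0\bigr]\le\Gamma_B+(V_B-\Gamma_B)H(m_B).
\end{equation}
If $\dim\M\le D$ and $1\le k\le D+1$, then
\begin{equation}\label{eq:floor}
 \Gamma_B\le\rho_{D,k}V_B+C_DR_B^2\,\beta_k(B)^{2/(D+1)} .
\end{equation}
Suppose in addition that the process is homogeneous, that all $P_x$ have the same law, and that the marks at any $k$ sites with mutual distances at least $r$ are independent. Then, with no boundedness assumption,
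\begin{equation}\label{eq:range}
 \Gamma_B\le\Bigl(\rho_{D,k}+C_D\frac{r^s}{|B|}\Bigr)V_B .
\end{equation}
\end{theorem}

\begin{proof}
Given the field and $N_B=n$, the sampled marks are independent with law $M_B$. Apply Lemmas~\ref{lem:slope} and \ref{lem:iid}. Averaging over the field and then over the count proves \eqref{eq:decomp}.

Given only $N_B=n\ge k$, the marks have common law $Q_B$ and $k$-point defect $\beta_k(B)$. Their empirical measure has conditional mean $M_B$ given the field. Convexity thus gives $\Gamma_B\le\EE\Delta(M_n)^2$. Apply Theorem~\ref{thm:main} and let $n\to\infty$ to obtain \eqref{eq:floor}.

For $t\in[0,r)^s$, let $n_t$ be the number of sites of $t+r\mathbb Z^s$ in $B$, and let $M^t$ be the empirical measure of their marks. Omitting empty lattices, we have
\[
 \int n_t\dd t=|B|,\qquad M_B=\frac1{|B|}\int n_tM^t\dd t .
\]
If $n_t\ge k$, Theorem~\ref{thm:main} gives $n_t\EE\Delta(M^t)^2\le(\rho_{D,k}n_t+C_D)V_B$. If $n_t<k$, the same holds once $C_D\ge D$, because $\EE\Delta(M^t)^2\le V_B$. Convexity proves \eqref{eq:range}.
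\end{proof}

\begin{remark}[Optimality for fields]\label{rem:fields}
By \eqref{eq:source}, equality holds in \eqref{eq:decomp} for fields on a geodesic. The coefficient $\rho_{D,k}$ in \eqref{eq:floor} and \eqref{eq:range} is optimal too.

To see this, let $k\le D$, take a homogeneous process, and cut a cube $B$ into $n$ congruent subcubes. Give the subcubes the marks of Theorem~\ref{thm:lower}. Then $\beta_k(B)\le\binom k2/n$, and $r$ may be any number larger than the diameter of a subcube. At every intensity, the risk is at least $(1-2q^{-2})\rho_{D,k}V_B$.

Independent marks on the same subcubes give $\Gamma_B\le V_B/n$, by Lemma~\ref{lem:iid}. The two fields have identical laws at every $k$ sites. Hence no functional of the $k$-point laws determines the error in dimension $D\ge k$, even up to a factor depending on $D$. In particular, no two-point covariance does so when $D\ge2$.
\end{remark}

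\subsection{Thinning needs only two points}

The floor cancels in the thinning law of \cite[Theorem 6.2]{ghatak}. The higher-order effects found above disappear from the general bound as well. Retain each sampled point independently with a fixed positive probability. Let $K$ be the retained count and $\widehat b_{\mathrm{ret}}$ the retained barycenter.

\begin{theorem}[Thinning distortion for arbitrary fields]\label{thm:thin}
In every separable Hadamard space,
\[
 \EE\bigl[d^2(\widehat b_{\mathrm{ret}},\widehat b_B)\mid K>0\bigr]
 \le G_B\,\EE\Bigl[\frac1K-\frac1{N_B}\Bigm|K>0\Bigr],\qquad
 G_B:=\frac12\int_{B^2}\EE d^2(P_x,P_y)\dd\nu_B^{\otimes2}.
\]
\end{theorem}

\begin{proof}
The error is zero when $K=N_B$. So condition on $n\ge2$ sampled marks, and let $v_1,\dots,v_n$ be their logarithms at $\widehat b_B$, in uniformly random order. Put $f_j=\sum_{i\le j}\ip{v_i}\cdot$ and $\widehat\sigma^2=n^{-1}\sum_i|v_i|^2$.

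Since $f_n\le0$, the conditional mean of $\ip{v_{j+1}}{\nabla f_j}$ given the first $j$ vectors is at most $-\|f_j\|^2/(n-j)$. For $0\le j\le n-2$, Lemma~\ref{lem:split}(iii) therefore gives
\[
 \EE\|f_{j+1}\|^2\le\frac{n-j-2}{n-j}\,\EE\|f_j\|^2+\widehat\sigma^2 .
\]
By induction, $\EE\|f_j\|^2\le j(n-j)\widehat\sigma^2/(n-1)$ for $j<n$. Given $K=j$, the retained set is uniform. By Lemma~\ref{lem:slope}, the conditional risk is at most
\[
 \Bigl(\frac1j-\frac1n\Bigr)\frac n{n-1}\,\widehat\sigma^2 .
\]
Averaging \eqref{eq:varineq} over the marks gives $\widehat\sigma^2\le(2n^2)^{-1}\sum_{i,l}d^2(P_i,P_l)$. Given the counts, this has expectation $(n-1)G_B/n$. Average over the counts.
\end{proof}

On a geodesic, $G_B=V_B-C_B$ and the bound is the equality of \cite[Theorem 6.2]{ghatak}.

\section{Gaussian information-geometric specializations}\label{sec:gauss}

On a Hadamard manifold the tangent cone is Euclidean, so the floor in \eqref{eq:decomp} is a double integral:
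\[
 \Gamma_B=\int_{B^2}\EE\ip{\Log_{b_B}P_x}{\Log_{b_B}P_y}\dd\nu_B^{\otimes2}.
\]
This case does not need Section~\ref{sec:upper}. It covers univariate Gaussian fields whose mean and variance both fluctuate, with the Fisher--Rao metric.

It also covers arbitrary correlated fields $\mathcal N(\mu_0,S_x)$ with noncommuting covariance matrices. If $\overline S$ is the covariance of the population barycenter, then
\[
 \Gamma_B=\frac12\int_{B^2}\EE\tr(L_xL_y)\dd\nu_B^{\otimes2},\qquad
 L_x=\log\bigl(\overline S^{-1/2}S_x\overline S^{-1/2}\bigr).
\]
For both Gaussian manifolds of \cite{ghatak}, the correlation and thinning formulas thus remain valid as upper bounds without the single-geodesic assumption. Higher-order correlations are needed for such bounds only at a singular barycenter.

\section{Discussion and limitations}\label{sec:disc}

\subsection{The floor is a finite-window quantity}

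The extremal space and law depend on the sample size, through the condition $q\ge n$. Some such dependence is unavoidable. For a fixed law, pairwise independent marks are consistent, by Etemadi's law of large numbers \cite{etemadi} and the $W_1$-contraction of barycenters \cite{sturm}. Corollary~\ref{cor:risk} describes what can be guaranteed at a given sample size from the dimension, the variance and the order of independence. Particular spaces can behave better, as manifolds do.

\subsection{Unbounded dimension}

Without a dimension bound, the worst-case risk of $n\ge k$ identically distributed, $k$-wise independent marks is exactly $\sigma^2/k$. Indeed, $M_n$ is the average of the empirical measures of its $k$-element subsamples, so convexity and Lemma~\ref{lem:iid} give the upper bound. The lower bound follows from Theorem~\ref{thm:lower}, since $\rho_{D,k}\to1/k$ as $D\to\infty$.

\subsection{The remainder terms}

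We have not optimized $C_D$. We do not know whether $\mathcal R(D,D+1,n)=1/n$, or whether $C_D$ can be taken independent of $D$. For $k\le D$ we claim optimality of the floor only, and not of the two remainder terms in \eqref{eq:main}.

\section{Conclusion}

The sampling and thinning errors of a Poisson-sampled barycenter obey their Euclidean bounds in every Hadamard space. The correlation floor depends on the geometry. When correlations vanish up to order $k$ in dimension $D$, its worst-case value is the fraction $(D+1-k)_+/(kD)$ of the variance, and finite projective geometries approach this value.

\end{document}
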